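# A Short Proof That Soft Bellman Policies Maximize Discounted Causal Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bloem and Bambos showed that, under Slater's condition, a soft Bellman policy solves the infinite time horizon maximum discounted causal entropy inverse reinforcement learning problem. We give a short, self-contained proof that allows different discount factors for entropy and for features. The policy parameters are chosen to minimize the log-loss of predicting the policy that Slater's condition supplies. A single telescoping identity then shows that this minimum is attained, that the minimizer matches the features, and that it maximizes entropy. The proof uses no convex reformulation, no duality or separation theorem, and no derivatives.**

## I. Introduction

Maximum causal entropy inverse reinforcement learning (IRL), introduced by Ziebart et al. [1], [2], models an expert by the most uncertain policy that reproduces the expert's feature expectations. Bloem and Bambos [3] carried this approach over to an infinite time horizon, discounting entropy by $\beta$ and features by $\gamma$. Their main result ([3], Theorem 2) is that a soft Bellman policy solves the resulting maximum discounted causal entropy (MDCE) IRL problem. Their proof passes to a convex program with infinitely many variables, invokes strong duality, and differentiates a Lagrangian.

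Later treatments simplify parts of this argument in special cases. With a single discount factor, occupancy measures give a finite-dimensional convex program, as in Zhou et al. [4] (see also [5], [6]). Gleave and Toyer [7] give a compact Lagrangian derivation for a finite horizon. Without dynamics, there is a classical alternative: find the maximum likelihood member of an exponential family, and certify its optimality by an information identity [8]–[10]. Dymetman [11] gives a recent concise account, in which the existence of the parameter rests on differentiability and Carathéodory's theorem.

In this paper, we follow that classical plan and prove the theorem of [3] for all $\beta,\gamma\in(0,1)$. The main difficulty is to show that some parameter matches the features. We resolve it with one observation: changing a positive policy during finitely many time steps increases its expected log-loss by at most a constant factor, whatever the predictor. This bound replaces all of the convex analysis.

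Section II fixes notation, and Section III states the problem and its hypothesis. Section IV contains the proof. Section V compares it with earlier arguments and credits its ingredients, and Section VI concludes.

## II. Preliminary Definitions and Assumptions

### A. Markov Decision Processes

We are given finite sets $\mathcal S$ of states and $\mathcal A$ of actions, an initial distribution $P_0$, and transition probabilities $P(s'|s,a)$. A *policy* $\pi$ assigns a distribution $\pi_t(\cdot|h_t)$ on $\mathcal A$ to each history $h_t=(s_{0:t},a_{0:t-1})$. It induces random states and actions $S_t,A_t$ with

$$\mathbf{Prob}_\pi(s_{0:t},a_{0:t})=P_0(s_0)\prod_{k<t}P(s_{k+1}|s_k,a_k)\prod_{k\le t}\pi_k(a_k|h_k).\tag{1}$$

A policy is *Markov* if $\pi_t(\cdot|h_t)$ depends only on $t$ and $s_t$. It is *positive* if every $\pi_t(a|h_t)$ is positive. No uniform lower bound is required.

### B. Feature Expectations

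Fix features $f:\mathcal S\times\mathcal A\to\mathbf R^K$ and $\gamma\in(0,1)$. The feature expectation vector of $\pi$ is

$$F(\pi)\triangleq\sum_{t=0}^\infty\gamma^t\,\mathbf E_\pi[f(S_t,A_t)].$$

*Fact 1:* $F$ is continuous under pointwise convergence of policies.

*Proof:* By (1), term $t$ is a polynomial in finitely many action probabilities. Its norm is at most $\gamma^t\max_{s,a}\|f(s,a)\|$, so the series converges uniformly. ∎

### C. Discounted Log-Loss and Causal Entropy

Fix $\beta\in(0,1)$. The discounted log-loss of using a policy $\sigma$ to predict the actions of $\pi$ is

$$L(\pi,\sigma)\triangleq\sum_{t=0}^\infty\beta^t\,\mathbf E_\pi\left[-\log\sigma_t(A_t|S_{0:t},A_{0:t-1})\right]\in[0,\infty].$$

The discounted causal entropy of $\pi$ is $H(\pi)\triangleq L(\pi,\pi)$.

*Fact 2 (Gibbs' inequality):* $L(\pi,\pi)\le L(\pi,\sigma)$.

*Proof:* For distributions $p,q$ on $\mathcal A$, the bound $\log x\le x-1$ gives $\sum_{a:p(a)>0}p(a)\log(q(a)/p(a))\le0$. Apply this at each history, and sum with weights $\beta^t\mathbf{Prob}_\pi(h_t)$. ∎

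## III. Maximum Discounted Causal Entropy Inverse Reinforcement Learning Problem

Let $\hat f\in\mathbf R^K$ be the feature expectation vector estimated from demonstrations. The MDCE IRL problem is

$$\underset{\pi}{\text{maximize}}\quad H(\pi)\qquad\text{subject to}\quad F(\pi)=\hat f.\tag{2}$$

A policy that meets the constraint is *feasible*. The problem is stated in [3] for Markov policies, whereas we allow all policies. Our solution will be Markov, so it solves both versions.

All constraints in the convex specification of [3] are affine. The *sharp version of Slater's condition* therefore asks for a feasible point in the relative interior of the domain of the entropy, which means that

$$\text{there is a positive feasible policy }\pi^\circ.\tag{S}$$

The policy $\pi^\circ$ need not be Markov or stationary. Positivity at histories that the dynamics exclude is no restriction, since the policy can be made uniform there.

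In [3] such a policy is called "non-deterministic." This must mean positive, because some randomization is not enough. For example, take one state and three actions, let $f$ be the indicator of the third action, and let $\hat f=0$. Randomizing between the first two actions is feasible. No soft Bellman policy is feasible, since these policies are all positive. For the same reason, (S) is necessary for the conclusion of the theorem, so the hypothesis cannot be weakened.

## IV. Soft Bellman Policies

### A. Construction

For $\theta\in\mathbf R^K$, the *soft Bellman policy* $\pi_\theta$ is the Markov policy defined by

$$\pi_{t,\theta}(a|s)=\exp\big(Q_{t,\theta}(s,a)-V_{t,\theta}(s)\big),\tag{3}$$

$$Q_{t,\theta}(s,a)=(\gamma/\beta)^t\,\theta^\top f(s,a)+\beta\sum_{s'}P(s'|s,a)V_{t+1,\theta}(s'),\tag{4}$$

$$V_{t,\theta}(s)=\log\sum_a\exp Q_{t,\theta}(s,a).\tag{5}$$

This recursion has no last step, so it needs a boundary condition, which [3] leaves implicit. We use the solution given by the following lemma.

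*Lemma 1:* Equations (4)–(5) have exactly one solution with $\beta^t\|V_{t,\theta}\|_\infty\to0$. Each $V_{t,\theta}$, and hence each $\pi_{t,\theta}$, is continuous in $\theta$.

*Proof:* Write (4)–(5) as $V_t=T_tV_{t+1}$. The log of a sum of exponentials is monotone and commutes with adding a constant, so $\|T_tV-T_tV'\|_\infty\le\beta\|V-V'\|_\infty$. For $N\ge t$, let $V_t^N=T_t\cdots T_{N-1}0$, with $V_t^t=0$. These vectors are continuous in $\theta$, and

$$\beta^t\|V_t^{N+1}-V_t^N\|_\infty\le\beta^N\|T_N0\|_\infty\le\gamma^N\|\theta^\top f\|_\infty+\beta^N\log|\mathcal A|.$$

The right side is summable in $N$, uniformly for bounded $\theta$. Thus $V_t^N$ converges to a limit $V_t$ that is continuous in $\theta$ and satisfies $V_t=T_tV_{t+1}$. Summing the bound over $N\ge t$ shows that $\beta^t\|V_t\|_\infty\to0$. Any other such solution $V'$ satisfies $\beta^t\|V_t-V_t'\|_\infty\le\beta^N\|V_N-V_N'\|_\infty\to0$. ∎

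When $\beta=\gamma$, the map $T_t$ does not depend on $t$, and we recover the stationary policy of [3].

### B. The Log-Loss Identity

*Lemma 2:* For every policy $\pi$ and every $\theta\in\mathbf R^K$,

$$L(\pi,\pi_\theta)=\sum_sP_0(s)V_{0,\theta}(s)-\theta^\top F(\pi).$$

*Proof:* By (3) and (4),

$$\beta^t\mathbf E_\pi[-\log\pi_{t,\theta}(A_t|S_t)]=\mathbf E_\pi\left[\beta^tV_{t,\theta}(S_t)-\beta^{t+1}V_{t+1,\theta}(S_{t+1})-\gamma^t\theta^\top f(S_t,A_t)\right].$$

Sum over $t$. The value terms telescope, and the remainder tends to zero by Lemma 1. ∎

### C. Optimality

*Theorem 1 ([3], Theorem 2):* Let $\beta,\gamma\in(0,1)$. If (S) holds, then there is a $\hat\theta\in\mathbf R^K$ such that the soft Bellman policy $\pi_{\hat\theta}$ solves the MDCE IRL problem (2).

*Proof:* Let $\ell(\theta)\triangleq L(\pi^\circ,\pi_\theta)\ge0$. By Lemmas 1 and 2, $\ell$ is finite and continuous. Applying Lemma 2 to $\pi^\circ$ and to any policy $\pi$, and subtracting, gives

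$$\theta^\top\big(F(\pi)-\hat f\big)=\ell(\theta)-L(\pi,\pi_\theta).\tag{6}$$

We use this identity three times.

*1) Choice of $\hat\theta$.* Call $\pi$ a *finite modification* if, for some $N\ge1$, it agrees with $\pi^\circ$ at all times $t\ge N$. Let $U\subseteq\mathbf R^K$ be the span of the vectors $F(\pi)-\hat f$ over all finite modifications. Every policy is a pointwise limit of finite modifications, and $U$ is closed. By Fact 1, $F(\pi)-\hat f\in U$ for every policy $\pi$.

Fix a finite modification $\pi$, and let $\delta\in(0,1]$ be the least of the finitely many probabilities $\pi_t^\circ(a|h_t)$ with $t<N$. By (1), every finite state-action sequence is at most $\delta^{-N}$ times as likely under $\pi$ as under $\pi^\circ$. Log-losses are nonnegative, so $0\le L(\pi,\pi_\theta)\le\delta^{-N}\ell(\theta)$. Hence (6) gives

$$\big|\theta^\top\big(F(\pi)-\hat f\big)\big|\le\delta^{-N}\ell(\theta)\qquad\text{for all }\theta.\tag{7}$$

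These vectors $F(\pi)-\hat f$ include a basis of $U$. By (7), the inner product of $\theta$ with each basis vector is bounded on the nonempty closed set $\{\theta\in U:\ell(\theta)\le\ell(0)\}$. This set is therefore compact, and $\ell$ attains its minimum over $U$ at some $\hat\theta$.

*2) Feasibility.* Let $d=\hat f-F(\pi_{\hat\theta})\in U$, and let $\eta=\hat\theta+\epsilon d$ with $\epsilon>0$. Apply (6) to the policy $\pi_\eta$ at the two parameters $\eta$ and $\hat\theta$, and subtract:

$$\epsilon\,d^\top\big(F(\pi_\eta)-\hat f\big)=\big[\ell(\eta)-\ell(\hat\theta)\big]+\big[L(\pi_\eta,\pi_{\hat\theta})-L(\pi_\eta,\pi_\eta)\big].$$

The first bracket is nonnegative by the choice of $\hat\theta$, and the second by Fact 2. So $d^\top(F(\pi_\eta)-\hat f)\ge0$. As $\epsilon\to0$, Lemma 1 and Fact 1 give $F(\pi_\eta)-\hat f\to-d$. Thus $-d^\top d\ge0$, so $d=0$ and $\pi_{\hat\theta}$ is feasible.

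*3) Maximal entropy.* By (6), $L(\pi,\pi_{\hat\theta})=\ell(\hat\theta)$ for every feasible $\pi$, including $\pi_{\hat\theta}$ itself. By Fact 2, every feasible $\pi$ therefore satisfies

$$H(\pi)\le L(\pi,\pi_{\hat\theta})=L(\pi_{\hat\theta},\pi_{\hat\theta})=H(\pi_{\hat\theta}).\tag{8}$$

This proves the theorem. ∎

The worst-case prediction guarantee, which [3] obtains from [1], follows for this policy without a minimax theorem.

*Corollary 1:* If (S) holds, then $\pi_{\hat\theta}$ minimizes $\sup_{\pi\text{ feasible}}L(\pi,\sigma)$ over all policies $\sigma$.

*Proof:* For any $\sigma$, the supremum is at least $L(\pi_{\hat\theta},\sigma)\ge H(\pi_{\hat\theta})$. For $\sigma=\pi_{\hat\theta}$, it equals $H(\pi_{\hat\theta})$ by (8). ∎

## V. Comparison with Earlier Proofs

### A. Steps Removed

The proof printed in [3] is brief because it defers its main steps. It takes convexity from [1], and it takes strong duality from the finite-dimensional theory in [12], although the program is infinite-dimensional. The Lagrangian calculation is only indicated, and no solution of (4)–(5) is constructed.

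The occupancy measure approach [4]–[6] removes the infinite dimensions. It needs the correspondence between policies and flows, the concavity of causal entropy as a function of the flow, and convex duality. It also relies on $\beta=\gamma$. Otherwise, the objective and the constraint weight time differently, and the optimal policy is in general non-stationary.

Even in the static case, the existence argument in [11] uses a gradient formula and convex geometry, and it starts from a target in the interior of the set of attainable means. Adapting it to (2) would require differentiating the infinite recursion and deducing a relative interior property from (S). Neither task arises in Section IV. Table I summarizes the replacements.

**TABLE I. Steps in Earlier Arguments and Their Replacements**

| Earlier step | Replacement |
|---|---|
| Convex reformulation and concavity of causal entropy | Not needed |
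| Existence of a multiplier by duality or convex geometry | The bound (7) |
| Differentiation of a Lagrangian or of soft values | Gibbs' inequality and continuity, in step 2 |
| Recovery of a primal optimum from the dual | The line (8) |

### B. Ideas Retained

The recursion (3)–(5) is from [3], which builds on [1], [2]. Lemma 1 is the usual contraction argument, given for $\beta=\gamma$ in Theorem 3 of [3]. Lemma 2 is the two-discount form of a known identity between the expected log-loss and the dual objective. It goes back to [1]; see Zeng et al. [13] for a single discount factor, and Schlaginhaufen and Kamgarpour [14] for a telescoping proof over a finite horizon.

Obtaining maximum entropy from maximum likelihood is classical, as are the arguments for (8) and Corollary 1 [8]–[11]. In step 2, evaluating an inequality at a nearby point and passing to the limit is Minty's device from monotone operator theory [15].

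Our contribution is the bound (7), which we have not seen used for this problem, and its combination with these ideas into a complete proof. None of the cited results is assumed in Section IV.

## VI. Conclusions

For any two discount factors, a soft Bellman policy solves the MDCE IRL problem exactly when some positive policy matches the features. Its parameters can be found by minimizing the discounted log-loss of predicting that positive policy. Once the soft values are constructed, existence, feasibility, and optimality follow from the identity (6), Gibbs' inequality, and the fact that a continuous function attains its minimum on a compact subset of $\mathbf R^K$.

## References

[1] B. D. Ziebart, "Modeling purposeful adaptive behavior with the principle of maximum causal entropy," Ph.D. dissertation, Carnegie Mellon University, 2010.

[2] B. D. Ziebart, J. A. Bagnell, and A. K. Dey, "Modeling interaction via the principle of maximum causal entropy," in *Proc. of International Conference on Machine Learning*, 2010.

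[3] M. Bloem and N. Bambos, "Infinite time horizon maximum causal entropy inverse reinforcement learning," in *Proc. of IEEE Conference on Decision and Control*, 2014.

[4] Z. Zhou, M. Bloem, and N. Bambos, "Infinite time horizon maximum causal entropy inverse reinforcement learning," *IEEE Trans. on Automatic Control*, vol. 63, no. 9, 2018.

[5] J. Ho and S. Ermon, "Generative adversarial imitation learning," in *Advances in Neural Information Processing Systems*, 2016, arXiv:1606.03476.

[6] A. Schlaginhaufen and M. Kamgarpour, "Identifiability and generalizability in constrained inverse reinforcement learning," in *Proc. of International Conference on Machine Learning*, 2023, arXiv:2306.00629.

[7] A. Gleave and S. Toyer, "A primer on maximum causal entropy inverse reinforcement learning," arXiv:2203.11409, 2022.

[8] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, no. 1, pp. 146–158, 1975.

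[9] F. Topsøe, "Information-theoretical optimization techniques," *Kybernetika*, vol. 15, no. 1, pp. 8–27, 1979.

[10] S. Della Pietra, V. Della Pietra, and J. Lafferty, "Inducing features of random fields," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 19, no. 4, 1997.

[11] M. Dymetman, "Exponential families from a single KL identity," arXiv:2604.28036, 2026.

[12] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[13] S. Zeng, C. Li, A. Garcia, and M. Hong, "Maximum-likelihood inverse reinforcement learning with finite-time guarantees," in *Advances in Neural Information Processing Systems*, 2022, arXiv:2210.01808.

[14] A. Schlaginhaufen and M. Kamgarpour, "Fast rates for inverse reinforcement learning," arXiv:2605.14599, 2026.

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.
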